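# The effective medium approximation is a strict lower bound for spectral partitioning of irregular bounded-degree random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamoto and Kabashima computed the leading eigenvalue of the modularity matrix of sparse two-block random graphs within the effective medium approximation (EMA). We determine the sign of the error when the blocks share a bounded, nonconstant degree distribution whose mean excess degree $\kappa$ exceeds one. The EMA eigenvalue is a strict lower bound in all three of their phases and at every resolution. The EMA threshold is also a strict lower bound on the threshold for a linear overlap between the leading eigenvector and the blocks. For block strength $\Gamma$ with $\Gamma\kappa$ large compared with the square root of the maximum degree, the planted eigenvalue exceeds its EMA value by $(1+o(1))\,\sigma^4/(\Gamma^5\kappa^7)$, where $\sigma^2$ is the variance of the excess degree.

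## Introduction

The spectral method divides a graph using the leading eigenvector of its modularity matrix [2]. On random graphs with two planted blocks, its performance is governed by a competition between eigenvalues. One of them carries the planted partition, and the method is useful only when that one is the largest. For large degrees, random matrix theory locates the competitors [3]. For bounded degrees, the replica method leads to equations for an unknown probability distribution, with no known closed solution when the degrees fluctuate at random [4].

The *effective medium approximation* (EMA) [4–6] replaces this distribution by a point mass. Kawamoto and Kabashima [1] used it to obtain a phase diagram with a detectable, an undetectable and an unpartitioned phase. Their equations are exact for regular graphs and agree closely with their simulations of irregular ones. However, restricting a saddle-point problem to a family of trial functions gives no inequality by itself. The derivation therefore leaves both the sign and the size of the error open.

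Later studies solved the distributional equations numerically [7] or proposed other approximations [8]. We know of two closely related rigorous results. Dionigi *et al.* [9] found the expected largest adjacency eigenvalue of the configuration model, up to $o(1)$, for diverging degrees. Dogon and Maor [10] showed that, for bounded irregular degrees, the second eigenvalue of the normalized adjacency matrix exceeds the band edge predicted by free probability. Their mechanism is the presence of rare regular subtrees, and it also handles the undetectable phase below. It says nothing about the isolated eigenvalues that define the other two phases.

In this paper, we express those eigenvalues exactly through one transfer matrix. We then prove an inequality between the Green function of a random tree and its effective medium value. This makes the EMA a one-sided bound in every phase, and it gives the leading term of the error, with its constant, when the block structure is strong.

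## Effective medium equations

We use the ensemble of [1]. The blocks $V_1,V_2$ contain fractions $p_1,p_2>0$ of the $N$ nodes. Node $i$ has degree $c_i\in\{1,\dots,\Delta\}$, and $K=\sum_ic_i$. In each block the degree distribution tends to $\{b_k\}$, with mean $\bar c$ and $b_\Delta>0$. Half-edges are paired uniformly, subject to a prescribed number $\bar c\,p_1p_2(1-\Gamma)N+o(N)$ of edges between the blocks, where $0\le\Gamma\le1$. Loops and multiple edges are kept.

The *excess degree* $\xi$ equals $k-1$ with probability $kb_k/\bar c$. Throughout, we assume
$$\kappa=\mathbb E\xi>1,\qquad \sigma^2=\operatorname{Var}\xi>0,$$
and we put $q=\Delta-1\ge2$. All parameters are fixed as $N\to\infty$, and limits of random quantities are in probability.

For a resolution $\theta>0$, the modularity matrix is $B=A-\theta\,\mathbf c\mathbf c^\top/K$. We write $\lambda_1$ for its largest eigenvalue and $\mathbf x$ for any corresponding unit eigenvector. Let $s_i=\sqrt{p_2/p_1}$ on $V_1$ and $s_i=-\sqrt{p_1/p_2}$ on $V_2$. The *overlap* is $(\mathbf s^\top\mathbf x)^2/N$. Like the order parameter of [1], it measures a difference of block means.

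Let $R_n=\sum_kb_kk^n/(\phi-ka)$ and $S_n=\sum_kb_kk^n/(\phi-ka)^2$, for $0<a<1$ and $\phi>\Delta a$. In [1], the eigenvalue $\phi$ is determined by
$$R_1=\frac{\bar c\,a}{1-a^2}\tag{1}$$
together with one of
$$S_2=\frac{\bar c(1+a^2)}{(1-a^2)^2},\qquad R_2=\frac{\bar c\,(a+1/\Gamma)}{1-a^2},\qquad R_2=\frac{\bar c}{1-\theta-a}.\tag{2}$$
These describe the undetectable, detectable and unpartitioned phases, respectively.

To parametrize the solutions, put $r=1/a$, $y=\phi r>\Delta$, and
$$H(y)=\Bigl(\mathbb E\frac1{y-1-\xi}\Bigr)^{-1},\qquad \tau=\frac{H}{y-1-\xi},\qquad m=\mathbb E[\xi\tau]=y-1-H.$$
Then (1) reads $r^2=1+H(y)$. Since $\tau$ has mean one and increases with $\xi$, we have $\kappa<m<q$. Since $H'=\mathbb E\tau^2\ge1$, the function $m$ is nonincreasing.

The harmonic mean $H$ is concave, so $r$ is strictly concave and $r-yr'$ is strictly increasing. This quantity has the sign of $d\phi/dy$ and is negative near $y=\Delta$, while $\phi\to\infty$ as $y\to\infty$. Hence $\phi=y/r$ has a single critical point $y_*$, where it takes its minimum $\phi_*$. Differentiating (1) shows that this point is the solution of the first equation in (2).

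The branch used in [1] is $y\ge y_*$. On it we regard $a$ and
$$\mu=\phi-1/a=m/r$$
as functions of $\phi\ge\phi_*$. The function $\mu$ decreases strictly to zero. The identity $\phi R_1-aR_2=\bar c$ turns the last two equations in (2) into
$$\Gamma\mu=1,\qquad 1-\theta=\frac{\phi}{1+\mu(\phi-\mu)}=\frac{\phi}{1+m}.\tag{3}$$
Each has at most one solution, denoted by $\phi_{\rm d}$ and $\phi_{\rm u}$. The EMA eigenvalue and threshold are
$$\Phi=\max\{\phi_*,\phi_{\rm d},\phi_{\rm u}\},\qquad \Gamma_*=1/\mu(\phi_*).$$
Here and below, quantities that do not exist are omitted from a maximum.

For $\lambda\ge2\sqrt q$, let $\eta$ be the smaller root of $\lambda=q\eta+1/\eta$, so that $\eta\le2/\lambda\le q^{-1/2}$. We have
$$\phi_*<2\sqrt q,\qquad 1/\lambda<a(\lambda)<\eta,\qquad \mu(\lambda)>\kappa/\lambda.\tag{4}$$
Indeed, at $y_0=\lambda/\eta$ we have $H>y_0-\Delta=\eta^{-2}-1$. Thus $r(y_0)>1/\eta$ and $\phi(y_0)<\lambda$. This gives the first inequality. It also puts the point of the branch with $\phi=\lambda$ to the right of $y_0$, so that $a<\eta$. The rest follows from $\lambda-1/a=\mu=ma>\kappa a$.

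## Largest eigenvalue of the modularity matrix

Let $g$ be the Green function at the root of a Galton–Watson tree with offspring law $\xi$. That is, $g$ is the sum over closed walks from the root, with weight $\lambda^{-n-1}$ for length $n$. For $\lambda\ge2\sqrt q$,
$$g=\Bigl(\lambda-\sum_{j=1}^{\xi}g_j\Bigr)^{-1},\qquad \frac1\lambda\le g\le\eta,\tag{5}$$
where the $g_j$ are independent copies of $g$. The upper bound is the value on the $q$-ary tree.

On $\ell^2(\{0,1,\dots\})$, define
$$(T_\alpha)_{ln}=\binom{l+n}{l}\alpha^{-l-n-1},\qquad T=\mathbb E[\xi\,T_\alpha]\quad\text{with}\quad\alpha=\lambda-\sum_{j=1}^{\xi-1}g_j .$$
Let $\rho(\lambda)$ be the largest eigenvalue of $T$. We will see that it decreases continuously and strictly to zero. Put $\Gamma_{\rm c}=1/\rho(2\sqrt q)$. For $\Gamma>\Gamma_{\rm c}$, define the *planted eigenvalue* $\lambda_{\rm d}=\lambda_{\rm d}(\Gamma)$ by
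$$\Gamma\rho(\lambda_{\rm d})=1 .$$

Next, let $\psi(x)=(1,x,x^2,\dots)$, $h=\mathbb E[g\psi(g)]$, and
$$F(\lambda)=-1+\lambda\|h\|^2+\lambda^2\langle h,(1-T)^{-1}h\rangle .\tag{6}$$
Let $\lambda_{\rm u}$ be the largest zero of $1+\theta F$ in $(2\sqrt q,\infty)$, if there is one. Finally, set
$$\Lambda=\max\{2\sqrt q,\lambda_{\rm d},\lambda_{\rm u}\}.$$

**Theorem 1 (lower bound).** *For every $\lambda\ge2\sqrt q$,*
$$\rho(\lambda)-\mu(\lambda)\ge 2^{-11}\frac{\sigma^4}{\kappa\lambda^7}.\tag{7}$$
*If $\phi_{\rm d}\ge2\sqrt q$, then $\lambda_{\rm d}$ exists and exceeds $\phi_{\rm d}$. If $\phi_{\rm u}\ge2\sqrt q$, then $\lambda_{\rm u}$ exists and exceeds $\phi_{\rm u}$. For all $\theta>0$ and $\Gamma\in[0,1]$,*
$$\lambda_1\ge\Lambda-o(1)\qquad\text{and}\qquad\Lambda>\Phi .$$

**Theorem 2 (size of the error).**

*(a) If $\Gamma\kappa\ge3\sqrt q$, then, with an absolute implied constant,*
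$$\lambda_{\rm d}-\phi_{\rm d}=\Bigl[1+O\Bigl(\frac{q}{\Gamma^2\kappa^2}\Bigr)\Bigr]\frac{\sigma^4}{\Gamma^5\kappa^7}.\tag{8}$$

*(b) There is a constant $C_0\ge3$, depending only on $p_1$, such that $\lambda_1\to\Lambda$ if either $\Gamma=1$ or $\Gamma\kappa\ge C_0\Delta\,\bar c^{\,-1/8}$. In the second case, for $\theta\ge1$, the limit of $\lambda_1-\Phi$ is (8), and the overlap has a positive limit.*

**Theorem 3 (threshold).** *We have*
$$\frac1{\sqrt\kappa}<\Gamma_*<\frac{\sqrt q}{\kappa}\le\Gamma_{\rm c}.\tag{9}$$
*For every $\theta>0$, the overlap tends to zero if $\Gamma<\Gamma_{\rm c}$. If $\Gamma>\Gamma_{\rm c}$, the product of the overlap and $|\lambda_1-\lambda_{\rm d}|$ tends to zero.*

The proofs also cover the ordinary configuration model. Its largest adjacency eigenvalue tends to $\max\{2\sqrt q,\lambda_{\rm d}(1)\}$. For $\kappa\ge3\sqrt q$, this limit is
$$1+r+\bigl[1+O(q/\kappa^2)\bigr]\frac{\sigma^4}{\kappa^7},\qquad\text{where}\quad \mathbb E\,\frac{r^2-1}{r^2+r-1-\xi}=1,$$
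with $r>1$ and $r^2+r>\Delta$. If $\sigma^2$ and $\Delta$ are of order $\kappa$, the error of the EMA is of order $\kappa^{-5}$, and the corrected formula is accurate to $O(\kappa^{-6})$.

## Transfer matrix and spectral measures

**Spectrum of $T$.** For $\alpha>2$, the entries of $T_\alpha$ have the finite sum $1/(\alpha-2)$, so $T_\alpha$ is compact. For $0\le x,x'<1$, direct summation gives
$$\langle\psi(x),\psi(x')\rangle=\frac1{1-xx'},\qquad T_\alpha\psi(x)=\frac1{\alpha-x}\,\psi\Bigl(\frac1{\alpha-x}\Bigr).\tag{10}$$
Moreover,
$$(T_\alpha)_{ln}=\int_0^\infty e^{-\alpha t}\,\frac{t^l}{l!}\,\frac{t^n}{n!}\,dt .$$
Hence $T_\alpha$ is positive semidefinite and decreases with $\alpha$ as a quadratic form.

If sequences are identified with power series, $T_\alpha$ maps $f(x)$ to $(\alpha-x)^{-1}f(1/(\alpha-x))$. It is one of the Hermitian weighted composition operators studied by Cowen and Ko [11]. For $\alpha=\eta+1/\eta$, substitution shows that the orthonormal Laguerre basis
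$$\sqrt{1-\eta^2}\,\frac{(x-\eta)^n}{(1-\eta x)^{n+1}},\qquad n\ge0,$$
diagonalizes it, with eigenvalues $\eta^{2n+1}$.

By (5), the random $\alpha$ in the definition of $T$ is at least $\eta+1/\eta$. Therefore $0\preceq T\preceq\kappa T_{\eta+1/\eta}$, and
$$\rho\le\kappa\eta<\lambda/2,\qquad\text{all other eigenvalues of }T\text{ are at most }\kappa\eta^3<1.\tag{11}$$
The entries of $T$ are positive, so $\rho$ is simple and has a positive eigenvector. The entries of $\lambda T$ are nonincreasing in $\lambda$, so $\lambda\rho$ is nonincreasing. Dominated convergence gives continuity of $T$ on $[2\sqrt q,\infty)$.

Put $\bar\psi=\mathbb E\psi(g)$. By (10) and the exchangeability of the children, $Th=\mathbb E[(\sum_jg_j)\,g\,\psi(g)]$. Equation (5) gives $g\sum_jg_j=\lambda g-1$. Together with the first formula in (10), this yields two sum rules:
$$(\lambda-T)h=\bar\psi,\qquad \|\bar\psi\|^2-\|h\|^2=1.\tag{12}$$

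**Passage to the finite graph.** The graph converges locally in probability to the tree whose root $o$ has degree law $\{b_k\}$ and whose other nodes have offspring law $\xi$. The block labels are independent of the tree. Along each edge the label is copied with probability $\Gamma$ and is otherwise redrawn from $(p_1,p_2)$. This follows from the usual exploration of one or two neighborhoods [12], since revealing a bounded number of pairs changes the pairing probabilities by $o(1)$. Given the tree, $s_v$ has mean zero and $s_os_v$ has mean $\Gamma^{\operatorname{dist}(o,v)}$.

Let $G$ be the Green function of this tree. Consider a path of length $\ell\ge1$ from $o$ to $v$. Then $G_{ov}$ is $G_{oo}$ times the Green functions of the descendant subtrees of the other $\ell$ nodes of the path. By (10),
$$G_{ov}=\bigl\langle g'\psi(g'),\,T_{\alpha_1}\cdots T_{\alpha_{\ell-1}}\,g\psi(g)\bigr\rangle .$$
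Here $g'$ and $g$ belong to the trees left at $o$ and $v$ when the edges of the path are deleted. Each $\alpha_i$ is $\lambda$ minus the Green functions of the side branches at the $i$th interior node. Averaging the sum over paths size-biases the root, with a factor $\bar c$, and gives a factor $\xi$ at each interior node.

Consequently, for the vector $\mathbf v_f=(f(c_i)s_i)_i$ and large $\lambda$,
$$\frac1N\mathbf v_f^\top(\lambda-A)^{-1}\mathbf v_f\to\mathbb E[f(c_o)^2G_{oo}]+\bar c\,\Gamma\,\langle h_f,(1-\Gamma T)^{-1}h_f\rangle,\tag{13}$$
where $h_f=\mathbb E[f(\xi+1)g\psi(g)]$. The same limit holds with $B$ in place of $A$, because $\mathbf c^\top A^n\mathbf v_f/N\to0$ for every $n$.

For the all-ones vector $\mathbf 1$ and the matrix $A$, (13) holds with $f=1$ and with $\Gamma$ replaced by $1$. Using $\mathbf c=A\mathbf 1$ and $\lambda\,\mathbb EG_{oo}=1+\bar c\|h\|^2$, we obtain
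$$\frac1K\mathbf c^\top(\lambda-A)^{-1}\mathbf c\to F,\qquad \frac1K\mathbf c^\top(\lambda-B)^{-1}\mathbf c\to\frac{F}{1+\theta F}.\tag{14}$$

The matrices have bounded norm. Hence the spectral measures of these normalized vectors converge weakly, and (13) and (14) are the Stieltjes transforms of the limits.

The walk expansions show that $T$, $h_f$ and $\mathbb E[f(c_o)^2G_{oo}]$ are analytic for complex $|\lambda|>2\sqrt q$. By the analytic Fredholm theorem, the right-hand sides of (13) and (14) are meromorphic there, with inner products extended bilinearly. By Stieltjes inversion, *on $(2\sqrt q,\infty)$ each limiting measure consists exactly of atoms at the real poles of its transform.*

By (11), the only possible pole of (13) in this interval is $\lambda_{\rm d}$. For $f=1$ it is indeed a pole, since $h$ and the top eigenvector of $T$ are positive. The poles of $F/(1+\theta F)$ are the zeros of $1+\theta F$. Thus $B$ has eigenvalues converging to $\lambda_{\rm d}$ and to $\lambda_{\rm u}$ whenever these exist.

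Finally, for any fixed radius, the graph contains two distant copies of the ball of that radius in the $\Delta$-regular tree, with high probability. So the second eigenvalue of $A$ is at least $2\sqrt q-o(1)$. By interlacing, so is $\lambda_1$. We have proved that $\lambda_1\ge\Lambda-o(1)$.

## Comparison with the effective medium

Fix $\lambda>2\sqrt q$, and let $a=a(\lambda)$ and $\mu=\mu(\lambda)$. Define
$$Z(x)=\frac{x-a}{1-ax},\qquad z=Z(g),\qquad M_n=\mathbb Ez^n .$$
The map $Z$ is increasing and sends $[0,\eta]$ into $[-a,\eta]$. It plays the role of the scattering amplitude in the coherent potential approximation [13]. Equation (1) says that its mean vanishes when every child has the value $a$. We show that on the true tree the mean cannot be negative.

**Lemma.** $M_1\ge0$.

*Proof.* Start the recursion (5) from the constant $a$ at depth $n$. The recursion contracts the supremum norm on $[0,\eta]$ by the factor $q\eta^2<1$, so the value at the root tends to $g$ as $n\to\infty$. Since $Z(a)=0$, it suffices to show that one step preserves the inequality $\mathbb EZ\ge0$.

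Let $g_1,\dots,g_q\in[0,\eta]$ be i.i.d. and independent of $\xi$. Put $z_j=Z(g_j)$ and assume $\mathbb Ez_j\ge0$. We replace the effective children by the random ones, one at a time:
$$w_j=Z\Biggl(\frac1{\lambda-\sum_{i\le\min(j,\xi)}g_i-(\xi-j)_+\,a}\Biggr),\qquad 0\le j\le q .$$
We must show that $\mathbb Ew_q\ge0$. We use the identities
$$Z(1/x)+a=\frac{1-a^2}{x-a},\qquad g_j-a=\frac{(1-a^2)z_j}{1+az_j}.\tag{15}$$
The first one and (1) give $\mathbb Ew_0=0$. Writing $w=w_{j-1}$, the two together give
$$w_j-w_{j-1}=\mathbf 1_{\xi\ge j}\,\frac{(w+a)^2z_j}{1-wz_j}=\mathbf 1_{\xi\ge j}\Bigl[(w+a)^2z_j+z_j^2\,\frac{w(w+a)^2}{1-wz_j}\Bigr].\tag{16}$$

For fixed $z\in[-a,\eta]$, the function $(w+a)^2/(1-wz)$ is nondecreasing in $w\in[-a,\eta]$. Indeed, its derivative is $(w+a)(2-wz+az)/(1-wz)^2$. Comparing with its value at $w=0$ gives
$$\frac{w(w+a)^2}{1-wz}\ge a^2w$$
for either sign of $w$. Since $z_j$ is independent of $(\xi,w_{j-1})$, it follows that
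$$\mathbb Ew_j-\mathbb Ew_{j-1}\ge a^2\,\mathbb Ez_j^2\;\mathbb E[\mathbf 1_{\xi\ge j}\,w_{j-1}].$$

For fixed $g_1,\dots,g_q$, the variable $w_{j-1}$ increases with $\xi$. Chebyshev's association inequality therefore gives $\mathbb E[\mathbf 1_{\xi\ge j}w_{j-1}]\ge\Pr(\xi\ge j)\,\mathbb Ew_{j-1}$. By induction, $\mathbb Ew_j\ge0$ for all $j$. ∎

**Proof of (7).** We use $h$ as a trial vector for $T$. By (12),
$$(T-\mu)h=\frac{h-a\bar\psi}{a}=\frac1a\,\mathbb E[(g-a)\psi(g)].$$
Let a prime denote an independent copy, and put $W=\sum_{n\ge1}M_n^2$. We have $g=(z+a)/(1+az)$ and
$$1-gg'=\frac{(1-a^2)(1-zz')}{(1+az)(1+az')}.$$
Equations (10) and (15) then give
$$\|h-a\bar\psi\|^2=(1-a^2)\,\mathbb E\frac{zz'}{1-zz'}=(1-a^2)W,$$
$$\langle h,h-a\bar\psi\rangle=\mathbb E\frac{(z+a)z'}{1-zz'}=aM_1+W+a\sum_{n\ge1}M_nM_{n+1}.$$
The last sum is at most $W$ in absolute value.

Define $X=\langle h,(T-\mu)h\rangle/\|h\|^2$ and $Y=\|(T-\mu)h\|^2/\|h\|^2$. By the Lemma,
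$$0\le X\le\frac{aM_1+2W}{a\|h\|^2},\qquad Y=\frac{(1-a^2)W}{a^2\|h\|^2}.\tag{17}$$
The inequality $\langle h,T(\rho-T)h\rangle\ge0$ reads $(\rho-\mu)(\mu+X)\ge Y+\mu X$. Since $0<\mu+X\le\rho$, we obtain
$$\rho-\mu\ge Y/\rho .\tag{18}$$

By (15), adding a child to the root raises $z$ by at least $(1-a^2)\lambda^{-3}\ge\lambda^{-3}/2$. Hence
$$M_2\ge\operatorname{Var}\mathbb E[z\mid\xi]\ge\frac{\sigma^2}{4\lambda^6}.$$
We also have $W\ge M_2^2$, $a\le2/\lambda$, $\|h\|^2\le\eta^2/(1-\eta^2)\le8/\lambda^2$ and $\rho\le2\kappa/\lambda$. Inserting these in (17) and (18) proves (7). The endpoint $\lambda=2\sqrt q$ follows by continuity.

**The three phases.** By (4), $\phi_*<2\sqrt q\le\Lambda$. It remains to treat $\phi_{\rm d}$ and $\phi_{\rm u}$ when they are at least $2\sqrt q$.

If $\phi_{\rm d}\ge2\sqrt q$, then (7) gives $\Gamma\rho(\phi_{\rm d})>1$. So $\lambda_{\rm d}$ exists and exceeds $\phi_{\rm d}$.

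For the unpartitioned solution, let $\nu$ be the spectral measure of $T$ in the vector $h$. By (11), $\lambda-t>1$ on its support. By (12), the measure $d\pi=[(\lambda-t)^2-1]\,d\nu$ is therefore a probability measure. Put $P(t)=1+t(\lambda-t)$, so that $\lambda-P(t)=(1-t)(\lambda-t-1)$. Then (6) becomes
$$F(\lambda)=\int\frac{P(t)}{\lambda-P(t)}\,d\pi(t).\tag{19}$$
The second equation in (3) is exactly $1+\theta F=0$ with $\pi$ replaced by the point mass at $\mu$.

Now take $\lambda=\phi_{\rm u}\ge2\sqrt q$. Since $\theta=1-\lambda/P(\mu)$ is positive, $P(\mu)>\lambda$, and hence $\mu>1$. By (7) and (11), $\mu<\rho<\lambda/2$, so $P(\rho)>P(\mu)$. The rest of the spectrum of $T$ lies in $[0,1)$ and contributes nonnegatively to (19). Therefore
$$F(\phi_{\rm u})\ge-\frac{P(\rho)}{P(\rho)-\lambda}>-\frac{P(\mu)}{P(\mu)-\lambda}=-\frac1\theta .$$
As $\lambda$ increases from $\phi_{\rm u}$ to the point where $\rho=1$, the function $F$ is continuous and tends to $-\infty$. So $1+\theta F$ has a zero above $\phi_{\rm u}$. This completes the proof of Theorem 1. ∎

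## Size of the error

We prove Theorem 2(a) here. Part (b) is proved in Appendix B.

Let $\lambda\ge3\sqrt q$. We write $x\approx x'$ for $x=[1+O(q/\lambda^2)]\,x'$. All implied constants in this section are absolute.

In this range, $q\eta^2<1/6$, $\eta^2<1/12$ and $\lambda\eta=1+q\eta^2$. Thus $a$, $g$, $\eta$ and $\|h\|$ are all at least $1/\lambda$ and are $\approx1/\lambda$. Likewise $\mu$, $\rho$ and $\mu-\kappa\eta^3$ are all at least $\kappa/(2\lambda)$ and are $\approx\kappa/\lambda$.

By (11), $(T-\rho)(T-\kappa\eta^3)\succeq0$. Evaluating this form at $h$, as in Temple's inequality [14], complements (18):
$$\frac Y\rho\le\rho-\mu\le X+\frac{Y}{\mu-\kappa\eta^3}.\tag{20}$$
Put $\omega=\sigma/\lambda^3\le1/\lambda$. We claim that
$$M_2\approx\omega^2,\qquad M_1=O(\lambda\omega^4).\tag{21}$$

To prove this, apply (16) with the true Green functions $g_j$, so that $w_q$ has the law of $z$. By (15), $w_j+a\approx1/\lambda$ and $w_j+a\le\eta/(1-\eta^2)$. Hence both $(w+a)^2$ and $(w+a)^2/(1-wz)$ are at most $\chi/q$, where
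$$\chi=\frac{q\eta^2}{(1-\eta^2)^3}<\frac14,\qquad \chi=O(q/\lambda^2).$$
Minkowski's inequality gives $\|w_j-w_0\|_{L^2}\le\chi\sqrt{M_2}$.

The variable $w_0$ has mean zero. As a function of $\xi\in[0,q]$, it has derivative $a(w_0+a)^2/(1-a^2)\approx\lambda^{-3}$. So $\|w_0\|_{L^2}\approx\omega$. This proves $M_2\approx\omega^2$, and also $\mathbb Ew_j^2=O(\omega^2)$ for every $j$.

For the mean, we expand
$$\frac{w(w+a)^2}{1-wz}=a^2w+\frac{w^2(w+2a+a^2z)}{1-wz}=a^2w+O(w^2/\lambda).$$
Summing the expectations of (16), and using $M_1\ge0$, gives
$$M_1\le\frac{M_1}4+a^2M_2\sum_{j=1}^q\mathbb E[\mathbf 1_{\xi\ge j}w_{j-1}]+O\Bigl(\frac{q\omega^4}\lambda\Bigr).$$
Equation (16) also gives $\mathbb E[w_{j-1}-w_0\mid\xi]\le(M_1+\eta M_2)/4$. So the sum over $j$ is at most
$$\mathbb E[\xi w_0]+\frac q4(M_1+\eta M_2).$$
Here $\mathbb E[\xi w_0]=\operatorname{Cov}(\xi,w_0)=O(\lambda^3\omega^2)$, and $qa^2M_2\le1$. We obtain $M_1\le M_1/2+O(\lambda\omega^4)$, which proves (21).

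Since $|M_n|\le\eta^{n-2}M_2$ for $n\ge2$, (21) yields $W\approx\omega^4$. Then (17) gives $Y\approx\lambda^4\omega^4$ and $X=O(\lambda^3\omega^4)$. As $\kappa\le q$, both sides of (20) have the same leading term:
$$\rho(\lambda)-\mu(\lambda)\approx\frac{\sigma^4}{\kappa\lambda^7}.\tag{22}$$
Thus (7) has the correct dependence on $\sigma$, $\kappa$ and $\lambda$ throughout this range.

We next need the slope of $\rho$. Since $\lambda\rho$ is nonincreasing, $-\rho'\ge\rho/\lambda\ge\kappa/\lambda^2$. Conversely, $-\partial_\alpha T_\alpha$ is positive semidefinite, with trace $\alpha(\alpha^2-4)^{-3/2}\approx\lambda^{-2}$. Comparing walks with those of the $q$-ary tree gives
$$\frac{d\alpha}{d\lambda}\le1+q\Bigl|\frac{d\eta}{d\lambda}\Bigr|=\frac1{1-q\eta^2}\approx1 .$$
Hence $-\rho'\approx\kappa/\lambda^2$.

Finally, suppose that $\Gamma\kappa\ge3\sqrt q$. By (4), (11) and Theorem 1, we have $\Gamma\kappa<\phi_{\rm d}<\lambda_{\rm d}\approx\Gamma\kappa$. Moreover,
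$$\rho(\phi_{\rm d})-\rho(\lambda_{\rm d})=\rho(\phi_{\rm d})-\mu(\phi_{\rm d}).$$
Dividing (22) by the slope gives (8). ∎

## Detectability threshold

The EMA underestimates both the planted eigenvalue and the band edge, and these two errors move the threshold in opposite directions. The inequalities (9) show that the second always prevails. The last of them follows from (11) at $\lambda=2\sqrt q$. The first two are proved in Appendix A.

For the statements about the overlap, let $\Gamma\ne\Gamma_{\rm c}$. The transform (13) then stays bounded as $\lambda\downarrow2\sqrt q$, by (11) and the bound $G_{oo}\le\eta/(1-\eta^2)$. So the limiting spectral measure of $B$ in $\mathbf s/\sqrt N$ has no atom at $2\sqrt q$. On $[2\sqrt q,\infty)$, this measure vanishes if $\Gamma<\Gamma_{\rm c}$ and is a single atom at $\lambda_{\rm d}$ if $\Gamma>\Gamma_{\rm c}$.

The overlap is at most the mass that the finite-$N$ measure gives to $\lambda_1$, and $\lambda_1\ge2\sqrt q-o(1)$. Apply weak convergence to the closed set $[2\sqrt q-\epsilon,\infty)$, with an open neighborhood of $\lambda_{\rm d}$ removed in the second case. Letting $\epsilon\to0$ proves Theorem 3. ∎

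The error in the threshold need not vanish with $\sigma$. Let a fraction $\epsilon$ of the nodes have degree $5$ and the others degree $4$. As $\epsilon\to0$, the unimodal function $\phi(y)$ tends to $y/\sqrt{y-3}$ on $y>5$. Thus $y_*\to6$ and $\Gamma_*\to1/\sqrt3=0.577\ldots$, whereas $\liminf\Gamma_{\rm c}\ge2/3$.

## Summary and discussion

For bounded, nonconstant degrees with $\kappa>1$, we showed that the effective medium eigenvalue of [1] is a strict lower bound in every phase. For strong block structure, the planted eigenvalue can be improved only by the amount (8). This is of fourth order in the degree fluctuation, which offers a reason for the accuracy of the approximation. The EMA threshold lies strictly between the Kesten–Stigum value $1/\sqrt\kappa$ and the point $\Gamma_{\rm c}$ below which the overlap vanishes. The gap to $\Gamma_{\rm c}$ comes from rare subtrees, so it may be hard to see at the sizes used in simulations (compare [10]).

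The results have three limitations. We proved $\lambda_1\to\Lambda$ only under the conditions of Theorem 2(b). Our statements concern eigenvalues and the linear overlap, and we make no claim about the signs of the eigenvector elements. Finally, the untruncated Poisson distribution is not covered.

## Appendix A: Location of the effective medium threshold

All quantities are evaluated at $y_*$, where $2r^2=yH'$ and $y=r^2+m$. Thus
$$V:=\operatorname{Var}\tau=H'-1=\frac{r^2-m}y>0 .$$
From $\mathbb E[\tau^2(y-1-\xi)]=H$ we get $\mathbb E[\xi\tau^2]=r^2-V$. By the Cauchy–Schwarz inequality, $m^2\le\kappa\,\mathbb E[\xi\tau^2]<\kappa r^2$. This proves $\Gamma_*=r/m>1/\sqrt\kappa$.

For the upper bound, put $d=q-m>0$. The largest value of $\tau$ is $\bar\tau=1+d/(y-\Delta)$, and $\mathbb E[1/\tau]=1+(m-\kappa)/H$. The Cauchy–Schwarz inequality
$$\bigl(\mathbb E[\bar\tau-\tau]\bigr)^2\le\mathbb E[(\bar\tau-\tau)\tau]\;\mathbb E[(\bar\tau-\tau)/\tau]$$
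becomes $d^2\le[d-V(y-\Delta)]\,(d+m-\kappa)$. Equivalently,
$$\frac1{V(y-\Delta)}\ge\frac1d+\frac1{m-\kappa}.\tag{A.1}$$

Suppose that $r/m\ge\sqrt q/\kappa$. Then $t:=r^2-q>0$, and
$$m-\kappa\le m\Bigl(1-\frac{\sqrt q}r\Bigr)=\frac{mt}{r^2+r\sqrt q}\le\frac{mt}y .$$
Since $V=(t+d)/y$ and $y-\Delta=t+m-1$, (A.1) gives
$$\frac1{t+m-1}\ge\frac{1+t/d}{y}+\frac{1+d/t}{m}.\tag{A.2}$$

Dropping the first term on the right yields $t(1-d-t)>d(m-1)>0$. In particular, $t+d<1$. Since $q\ge2$, we have $m-1\ge1-d$, and so $(1-d)^2/4>d(1-d)$. Hence $d<1/5$, $m>9/5$, and $y=2m+t+d<3m$.

The arithmetic–geometric mean inequality applied to (A.2) now gives
$$\frac1{m-1}>\bigl(y^{-1/2}+m^{-1/2}\bigr)^2>\frac{2.4}m .$$
This forces $m<12/7<9/5$, a contradiction. Therefore $\Gamma_*<\sqrt q/\kappa$.

## Appendix B: Absence of larger eigenvalues

We prove Theorem 2(b). Unless stated otherwise, the constants $C$ and $C_1\ge1$ depend only on $p_1$.

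**Small sets.** The pairing can be generated from a fixed one by permuting the half-edges of each block uniformly. Consider $j$ prescribed disjoint pairs that use at most half of the half-edges of each block. They are all present with probability at most $(C/K)^j$. Thus, for $\Delta n\le\min(p_1,p_2)K/3$, the probability that some set of $n$ nodes spans at least $j$ edges is at most
$$\Bigl(\frac{eN}n\Bigr)^n\Bigl(\frac{C_1\Delta^2n^2}{jK}\Bigr)^j.\tag{B.1}$$

We combine this with the orientation argument of Hayes [15]. Suppose that every subset of a node set $U$ spans at most $d$ edges per node. By the max-flow min-cut theorem, each edge inside $U$ can be divided between its endpoints so that no node receives more than $d$ in total. Apply $2x_ix_j\le tx_i^2+x_j^2/t$ to the share received by $i$. For every $t\ge1$, this gives
$$\lambda_{\max}(A_U)\le dt+\frac{\Delta-d}t,\tag{B.2}$$
where $A_U$ is the restriction of $A$ to $U$.

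**The case $\Gamma=1$.** Put $\Lambda_0=\max\{2\sqrt q,\lambda_{\rm d}(1)\}\le\Lambda$. Since $\lambda_1\le\lambda_{\max}(A)$, it suffices to show that $\lambda_{\max}(A)\le\Lambda_0+o(1)$.

Let $\mathbf v\ge0$ be a unit Perron vector of $A$. The limiting spectral measure of $A$ in $\mathbf 1/\sqrt N$ has no mass above $\Lambda_0$. On the event $\lambda_{\max}(A)\ge\Lambda_0+\epsilon$, we therefore have $\|\mathbf v\|_1=o(\sqrt N)$. The set $U=\{i:v_i>N^{-1/2}\}$ then has $o(N)$ nodes and carries all but $o(1)$ of $\|\mathbf v\|^2$. So $\lambda_{\max}(A)\le\lambda_{\max}(A_U)+o(1)$.

Fix $\epsilon'>0$. For $j=\lfloor(1+\epsilon')n\rfloor+1$ and small $n/N$, the bound (B.1) is at most $[C'(n/N)^{\epsilon'}]^n$, with $C'$ independent of $n$ and $N$. Its sum over $n\le\delta N$ tends to zero when $\delta$ is small. Hence (B.2) applies with $d=1+\epsilon'$ and $t=\sqrt q$, and gives $\lambda_{\max}(A_U)\le(2+\epsilon')\sqrt q$. For small $\epsilon'$, this shows that the event has vanishing probability.

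The reverse inequality $\lambda_{\max}(A)\ge\Lambda_0-o(1)$ follows from the atom at $\lambda_{\rm d}(1)$ and the $\Delta$-regular balls. Only the local limit and (B.1) were used, so $\lambda_{\max}(A)\to\Lambda_0$ also in the ordinary configuration model.

**The case $\Gamma\kappa\ge C_0\Delta/L$, where $L=\bar c^{\,1/8}$.** The hypothesis implies $L\ge C_0$ and $\Gamma\kappa\ge3\sqrt q$. In particular, $\lambda_{\rm d}>\Gamma\kappa$. Put $\tilde A=A-\mathbb EA$ and $u_i=c_is_i$. In operator norm,
$$\mathbb EA=\frac{\mathbf c\mathbf c^\top+\Gamma\,\mathbf u\mathbf u^\top}K+o(1).\tag{B.3}$$
We show that $\lambda_{\max}(\tilde A)\le C\Delta/L$ with high probability, by a coarse version of the splitting into small and large entries in [16].

For sign vectors $\mathbf y,\mathbf y'$, transposing two half-edges changes $\mathbf y^\top A\mathbf y'$ by at most $8$. Azuma's inequality and a union bound over the $4^N$ choices show that, with high probability,
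$$\|\tilde A\mathbf v\|_1\le C\sqrt{KN}\,\|\mathbf v\|_\infty\quad\text{for all }\mathbf v .$$
We also have $\|\tilde A\mathbf v\|_\infty\le2\Delta\|\mathbf v\|_\infty$.

Put $n_0=K/(\Delta L^2)$. For a unit vector $\mathbf v$, let $U=\{i:v_i^2>1/n_0\}$, so that $|U|\le n_0$. Write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ is the part on $U$. Then
$$\|\tilde A\mathbf v''\|^2\le\|\tilde A\mathbf v''\|_\infty\|\tilde A\mathbf v''\|_1\le\frac{C\Delta\sqrt{KN}}{n_0}=\frac{C\Delta^2}{L^2}.$$
By (B.3), $\mathbb EA$ is positive semidefinite up to $o(1)$. It follows that
$$\mathbf v^\top\tilde A\mathbf v\le\lambda_{\max}(A_U)+C\Delta/L+o(1).$$

Take $d=eC_1\Delta/L^2\ge e\Delta^{3/4}$. For large $C_0$, (B.1) applies to every $n=\beta n_0$ with $0<\beta\le1$. With $j=\lfloor dn\rfloor+1$, it is at most
$$\Bigl[\frac{e\Delta}\beta\Bigl(\frac\beta e\Bigr)^d\Bigr]^n\le\Bigl(\frac\beta e\Bigr)^n .$$
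The sum over $1\le n\le n_0$ tends to zero. So (B.2) with $t=L$ gives $\lambda_{\max}(A_U)\le C\Delta/L$ for all such $U$. For large $C_0$, we conclude that $\lambda_{\max}(\tilde A)\le\Gamma\kappa/2$.

By (13) and (14), the limiting spectral measures of $B$ in $\mathbf u/\sqrt K$ and $\mathbf c/\sqrt K$ have no mass above $\Lambda$. On the event $\lambda_1\ge\Lambda+\epsilon$, the eigenvector $\mathbf x$ is thus asymptotically orthogonal to both vectors. Then (B.3) gives $\lambda_1\le\Gamma\kappa/2+o(1)$, which is incompatible with $\Lambda>\Gamma\kappa$. Hence $\lambda_1\to\Lambda$.

If $\theta\ge1$, then $B\preceq\tilde A+\Gamma\mathbf u\mathbf u^\top/K+o(1)$. So at most one eigenvalue of $B$ exceeds $\Gamma\kappa/2+o(1)$. The atom of (13) at $\lambda_{\rm d}$ is therefore carried by $\mathbf x$. Hence $\lambda_1\to\lambda_{\rm d}$, and the overlap tends to the mass of that atom for $f=1$. The second equation in (3) has no solution for $\theta\ge1$, so $\Phi=\phi_{\rm d}$. This completes the proof. ∎
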